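\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\allowdisplaybreaks

\title{Optimal estimation of expected information gains without logarithmic moments of the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected information gain of an experiment involves the logarithm of the evidence, which is usually accessible only through importance weights. Goda, Hironaka and Iwamoto showed that multilevel Monte Carlo reaches root-mean-square accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$ if the normalized weight $W$ has $p>2$ moments and $\log W$ has $q$ moments, where $(p-2)(q-2)>4$. We remove the condition on $\log W$ altogether, so that the weights may even vanish. For bounded likelihoods, our adaptive estimator is unbiased and has finite variance and finite expected cost as soon as $W$ and the log-evidence have finite variance. More generally, if $W$ has $p\in(1,2]$ moments and the log-evidence has $u>1$ moments, we obtain the cost $O(\varepsilon^{-\kappa})$ with $\kappa=\max\{p,u/(u-1)\}/(p-1)$. A matching lower bound shows that this cost, including its dependence on both moments, is optimal among all algorithms that work from likelihood values and importance weights, already for Gaussian noise.
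\\
\textbf{Keywords:} expected information gain, Bayesian experimental design, unbiased estimation, minimax complexity
\end{abstract}

\section{Introduction}
Bayesian experimental designs are commonly ranked by how much they are expected to reveal about an unknown parameter \cite{L56}. This paper determines how expensive that criterion is to compute when only moment information is available.

Let $\theta$ have prior density $\pi(\theta)$, let $\pi(Y\,|\,\theta)$ be the likelihood of the data $Y$ for a fixed design, and let $\pi(Y)=\int\pi(Y\,|\,\theta)\pi(\theta)\,d\theta$ be the evidence. We call a draw $\omega=(\theta_0,Y)$ from the joint distribution an \emph{outer sample}. The expected information gain is
\[ U=\EE[P],\qquad P:=\log \pi(Y\,|\,\theta_0)-\log\pi(Y). \]
The main example is the data model
\begin{equation}\label{eq:model}
Y=g(\theta)+\zeta,
\end{equation}
where the noise $\zeta$ is independent of $\theta$ and has a known bounded density, for instance a Gaussian one.

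The evidence has to be estimated. Let $\rho(\cdot\,|\,\omega)$ be an importance density that is positive wherever the posterior density is. It may be the prior, and it may depend on $\theta_0$, as the Laplace approximations in \cite{BDELT18,GHI20} do. An \emph{inner sample} $\theta\sim\rho(\cdot\,|\,\omega)$ gives the weight and the normalized weight
\[ X=\frac{\pi(Y\,|\,\theta)\pi(\theta)}{\rho(\theta\,|\,\omega)},\qquad W=\frac{X}{\pi(Y)}. \]
Our upper bounds use only that, given $\omega$, the weights are i.i.d.\ and nonnegative with mean $\pi(Y)$. Every outer or inner sample has unit cost.

Goda, Hironaka and Iwamoto \cite{GHI20} obtained the cost $O(\varepsilon^{-2})$ under a joint moment condition on $W$ and $\log W$. We recall their theorem and related work in Section~\ref{sec:review}. In Section~\ref{sec:new} we construct an estimator that needs no condition on $\log W$. If the likelihood is bounded by $\Lambda$, as in \eqref{eq:model}, it reaches accuracy $\varepsilon\le 1$ at expected cost at most
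\[ C\,\EE[W^2]\,\Big(1+\EE\Big[\log^2\frac{\Lambda}{\pi(Y)}\Big]\Big)\,\varepsilon^{-2}, \]
with an absolute constant $C$. The factor involving $\pi(Y)$ does not depend on the importance density, and it is finite whenever $\EE[\log^2(1+|Y|)]<\infty$. This bound is one case of Theorem~\ref{thm:main}, which also covers infinite variances. Theorem~\ref{thm:general} treats arbitrary likelihoods and contains the $O(\varepsilon^{-2})$ result of \cite{GHI20}. In Section~\ref{sec:lower} we prove a lower bound that matches Theorem~\ref{thm:main}, and we show that the estimator of \cite{GHI20} cannot attain our bound. Section~\ref{sec:conclusion} lists some open questions.

\section{Nested and multilevel Monte Carlo}\label{sec:review}
Nested Monte Carlo replaces $\pi(Y)$ by an average of a fixed number of weights, and typically costs $O(\varepsilon^{-3})$ \cite{Ryan03,BDELT18}. The multilevel Monte Carlo (MLMC) method \cite{G08} combines the inner sample sizes $M_\ell=M_02^\ell$. In \cite{GHI20}, $Z_0$ is the nested estimator with $M_0$ weights, and the correction on level $\ell\geq1$ is the antithetic difference
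\[ Z_\ell=\frac12\Big(\log\overline X^{(a)}+\log\overline X^{(b)}\Big)-\log\frac{\overline X^{(a)}+\overline X^{(b)}}{2}, \]
where each bar is an average over one half of $M_\ell$ weights. Theorem~2 and Remark~3 of \cite{GHI20} state that if
\begin{equation}\label{eq:old}
\EE[W^p]<\infty\quad\text{and}\quad\EE[|\log W|^q]<\infty
\end{equation}
for some $p,q>2$ with $(p-2)(q-2)\geq4$, then
\[ \EE|Z_\ell|=O\big(2^{-\min\{p(q-1)/(2q),1\}\ell}\big),\qquad \VV[Z_\ell]=O\big(2^{-\min\{p(q-2)/(2q),2\}\ell}\big). \]
The cost $O(\varepsilon^{-2})$ follows when $(p-2)(q-2)>4$ and $\VV[Z_0]<\infty$.

The second condition in \eqref{eq:old} is a real restriction. It fails if a weight can vanish, as happens with bounded noise, and then $Z_\ell$ may be infinite. It also conflicts with the use of heavy-tailed importance densities. In a linear Gaussian model, a Student density with the location and scale of the posterior makes $W$ bounded, yet with at most four degrees of freedom it gives $\EE[\log^2W]=\infty$.

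As far as we know, later work has not removed this condition in the general setting. It reappears in \cite[Theorem~2]{IG21} for the log-evidence, and the same antithetic construction is used in \cite{GHKF22,HXW21,YXH24}. Quasi-Monte Carlo methods can be faster than $\varepsilon^{-2}$, but under smoothness assumptions on the integrands \cite{BCEKT24,BLT26}, which we do not make.

Our construction is closer to the literature on unbiased estimation of the logarithm of a mean, and it borrows several ideas from there.
\begin{itemize}
\item Random truncation of a series is the debiasing device of \cite{M11,RG15}. Luo et al.\ \cite{L20} applied it to the increments of the logarithm of a sample mean, but their estimator does not have both finite variance and finite expected cost; see \cite{IG21}. We use a leave-one-out form of these increments, in the spirit of the jackknife \cite{N18}, and let the truncation depend on the weights.
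\item Chopin, Crucinio and Singh \cite{CCS24} truncate a Taylor series. They need only a second moment, provided that the expansion point and the truncation law suit the unknown mean and variance. They point out that their pilot run cannot guarantee finite variance. Here the mean and variance also change with every outer sample.
\item For weights in $\{0,1\}$, inverse binomial sampling \cite{OAM20} waits for the first success. Our stopping time \eqref{eq:T} extends that waiting time to general weights.
\end{itemize}
Adaptive inner sample sizes for nested expectations have also been studied in \cite{GH19} and, recently, in \cite{Cur27}.

\section{An adaptive unbiased estimator}\label{sec:new}
Fix $p\in(1,2]$, $u>1$ and $\sigma\geq1$, and put
\[ \kappa=\frac{\max\{p,\,u/(u-1)\}}{p-1},\qquad s=\frac{\kappa}{\kappa-1},\qquad a=\frac{p-1}{u}. \]
The most important case is $p=u=2$, where $\kappa=s=2$ and $a=1/2$. In general,
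\begin{equation}\label{eq:exponents}
1<s\leq\min\{p,u\}\quad\text{and}\quad (2-p)(s-1)+as\leq p-1.
\end{equation}
For the last inequality, note that its left side minus its right side equals $s\{1/\kappa-(p-1)(u-1)/u\}\le0$.

The letters $c,C$ denote positive constants that depend only on the exponents involved. We write $\log^\pm x=\max\{\pm\log x,0\}$ and $P^\pm=\max\{\pm P,0\}$. In the lemmas and algorithms of this section, $X,X_0,X_1,\ldots$ are arbitrary i.i.d.\ nonnegative inputs with mean $m\in(0,\infty)$, and $W=X/m$, $W_k=X_k/m$. We shall apply them conditionally on $\omega$.

\subsection{Basic inequalities}
The von Bahr--Esseen inequality \cite{BE65} states that martingale differences $d_k$ satisfy
\begin{equation}\label{eq:vbe}
\EE\Big|\sum_{k=1}^n d_k\Big|^r\leq2\sum_{k=1}^n\EE|d_k|^r\qquad(1\leq r\leq2).
\end{equation}

\begin{lemma}\label{lem:average}
Let $1<r\leq2$ and $b\geq1$. Suppose that $c_k\in[0,1/b]$ is a function of $X_1,\ldots,X_{k-1}$ and that $\sum_{k\geq1}c_k=1$ almost surely. Then $\widetilde W=\sum_{k\geq1}c_kW_k$ satisfies
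\[ \EE[\widetilde W]=1,\qquad \EE[\widetilde W^r]\leq2+8b^{1-r}\EE[W^r]. \]
\end{lemma}

\begin{proof}
Since $c_k$ is independent of $W_k$, the first claim follows from Tonelli's theorem. By \eqref{eq:vbe} and Fatou's lemma,
\[ \EE|\widetilde W-1|^r\leq2\,\EE\Big[\sum_kc_k^r\Big]\EE|W-1|^r\leq4b^{1-r}\EE[W^r]. \]
Finally, $x^r\leq2+2|x-1|^r$ for $x\geq0$.
\end{proof}

\begin{lemma}\label{lem:tail}
If $r>1$ and $\EE[W^r]=K^{r-1}<\infty$, then
\[ \PP(W_1+\cdots+W_n\leq n/2)\leq e^{-cn/K}. \]
\end{lemma}

\begin{proof}
Let $y=4^{1/(r-1)}K$ and $W'=\min\{W,y\}$. Then $\EE[W']\geq1-\EE[W^r]/y^{r-1}=3/4$ and $\EE[W'^2]\leq y$. Hence $\EE[e^{-tW'}]\leq\exp(-3t/4+t^2y/2)$ for $t>0$. Markov's inequality with $t=1/(4y)$ gives the bound $e^{-n/(32y)}$.
\end{proof}

\subsection{Unbiased estimator for expected information gains}
We first estimate $\log m$ from strictly positive inputs. Let $\gamma$ be Euler's constant, and let $h(w)=-\log(1-w)-w\geq0$ for $0\le w<1$.

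\begin{algorithm}\label{alg:one}
Given strictly positive inputs, do the following.
\begin{enumerate}
\item Draw an independent $\tau\in(0,1)$ with $\PP(\tau\leq x)=x^{3/2}$.
\item Draw $X_0,X_1,\ldots$ until the share $w_k=X_0/(X_0+\cdots+X_k)$ falls below $\tau$.
\item Return
\[ L=\log X_0+\gamma-1+\sum_{k\geq1:\ w_k\geq\tau}\frac{h(w_k)}{w_k^{3/2}}. \]
\end{enumerate}
\end{algorithm}

The algorithm runs for longer when $X_0$ is large compared with the later inputs. It is still sensitive to very small inputs. We therefore feed it with modified weights that have the same mean but cannot be too small. Define
\begin{equation}\label{eq:T}
T=\min\big\{k\geq1:\ X_1+\cdots+X_k\geq\exp(-\sigma k^a)\big\},
\end{equation}
and, for an integer $b\geq1$,
\begin{equation}\label{eq:block}
\widetilde X=\sum_{k=1}^{T}\frac{b\,X_k}{(b+k-1)(b+k)}+\frac{1}{b+T}\sum_{k=T+1}^{T+b}X_k .
\end{equation}
The first sum gives a lower bound on $\widetilde X$. Its coefficients add up to $T/(b+T)$, and the second sum supplies the missing mass. The size $b$ should be comparable to $\EE[T]$, and two pilot runs are enough to achieve this.

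\begin{algorithm}\label{alg:two}
Given nonnegative inputs, draw an independent uniform $V\in(0,1)$ and do the following.
\begin{enumerate}
\item Generate two independent copies of $T$, one after the other, and let $b$ be their sum. Before drawing the $i$-th input of this step, stop and return $\widehat L=0$ if $V>i^{p-2}$.
\item Run Algorithm~\ref{alg:one} on independent copies of \eqref{eq:block}, built from fresh inputs with this $b$. Return $\widehat L=b^{2-p}L$.
\end{enumerate}
\end{algorithm}

For $p=2$ the first step never stops early, and $\widehat L=L$.

Now choose a number $\Lambda>0$, which may depend on $\omega$, and an integer $M\geq1$. Draw an outer sample. Run Algorithm~\ref{alg:two}, taking as each input an average of $M$ new weights divided by $\Lambda$, so that $m=\pi(Y)/\Lambda$. Our estimator of $U$ is
\begin{equation}\label{eq:Q}
Q=\log\frac{\pi(Y\,|\,\theta_0)}{\Lambda}-\widehat L .
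\end{equation}

\subsection{Moment and cost analysis}
Three lemmas lead to the main theorem.

\begin{lemma}\label{lem:one}
Suppose that $\nu=\EE[W^s]$ and $\lambda=\EE[(\log^-W)^s]$ are finite. Then Algorithm~\ref{alg:one} draws at most $C\nu$ inputs on average, and
\[ \EE[L]=\log m,\qquad \EE|L-\log m|^s\leq C\nu(1+\lambda). \]
\end{lemma}

\begin{proof}
Write $S_k=W_1+\cdots+W_k$, and let $G$ be the sum in the definition of $L$. Then $w_k=W_0/(W_0+S_k)$ and $L-\log m=\log W_0+\gamma-1+G$.

\emph{Mean.} Integrating over $\tau$ gives $\EE[G]=\sum_{k\geq1}\EE[h(w_k)]$. By exchangeability,
\[ \EE[h(w_k)]=\EE[\log S_{k+1}]-\EE[\log S_k]-\frac1{k+1}, \]
and therefore
\[ \sum_{k=1}^{n-1}\EE[h(w_k)]=\EE\Big[\log\frac{S_n}{n}\Big]-\EE[\log W]+\log n-\sum_{k=2}^n\frac1k . \]
Since $\log^+x\leq x$ and $\log^-$ is convex, $\EE|\log(S_n/n)|^s\leq\nu+\lambda$. The strong law and uniform integrability give $\EE[\log(S_n/n)]\to0$. Thus $\EE[G]=1-\gamma-\EE[\log W]$, that is, $\EE[L]=\log m$.

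\emph{Cost.} For $0<x<1$ let $N_x=\#\{k\geq1:w_k\geq x\}$. The shares decrease, so $\{N_x\geq k\}=\{w_k\geq x\}$. The event $E_k=\{W_0+S_k\leq(k+1)/2\}$ is symmetric in $W_0,\ldots,W_k$, which gives $\EE[w_k1_{E_k}]=\PP(E_k)/(k+1)$. Outside $E_k$, the inequality $w_k\geq x$ forces $W_0\geq xk/2$. By Markov's inequality and Lemma~\ref{lem:tail} with $K=\nu^{1/(s-1)}$,
\[ \PP(N_x\geq k)\leq\PP(2W_0/x\geq k)+\frac{e^{-ck/K}}{xk}. \]
Multiply by $k^s-(k-1)^s\leq sk^{s-1}$ and sum over $k$ to obtain
\begin{equation}\label{eq:Nx}
\EE[N_x^s]\leq\Big(\frac2x\Big)^s\nu+\frac sx\int_0^\infty t^{s-2}e^{-ct/K}\,dt\leq\frac{C\nu}{x^s}.
\end{equation}
The algorithm draws $N_\tau+2$ inputs. As $\EE[1/\tau]=3$ and $\nu\geq1$, the cost bound follows.

\emph{Moment.} We have $h(w)\leq w^2$ for $w\leq1/2$, and $h(w)\leq\log\frac{w}{1-w}+\log2-\frac12$ for $w>1/2$. In both cases
\[ w^{-3/2}h(w)\leq w^{1/2}+3\log^+\frac{w}{1-w}. \]
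Hence $G\leq G_1+3G_2$, where
\[ G_1=\sum_{k=1}^{N_\tau}w_k^{1/2}=\tau^{1/2}N_\tau+\int_\tau^1\frac{N_x}{2\sqrt x}\,dx,\qquad G_2=\sum_{k=1}^{N_{1/2}}\log^+\frac{W_0}{S_k}. \]
Minkowski's inequality and \eqref{eq:Nx} give $\EE[G_1^s\,|\,\tau]\leq C\nu\tau^{-s/2}\le C\nu/\tau$. So $\EE[G_1^s]\leq C\nu$.

To bound $G_2$ we separate odd and even indices. Put
\[ H=\sup_{j\geq1}\frac1j\sum_{i=1}^j\log^-W_{2i-1},\qquad N'=\#\{j\geq1:\ W_2+W_4+\cdots+W_{2j}\leq W_0\}. \]
These two variables are independent. Moreover, $N'$ has the same law as $N_{1/2}$, and $N_{1/2}\leq2N'+1$. Doob's maximal inequality for the reverse martingale of sample means gives $\EE[H^s]\leq(s/(s-1))^s\lambda$.

The quantity $S_k/k$ is at least half the average of the odd-indexed terms of $S_k$. Convexity thus gives $\log^-(S_k/k)\leq\log2+H$. Also $\sum_{k\geq1}\log^+(x/k)\leq\int_0^x\log(x/t)\,dt=x$. Writing $W_0/S_k=(W_0/k)/(S_k/k)$, we find
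\[ G_2\leq W_0+(2N'+1)(\log2+H). \]
Independence and \eqref{eq:Nx} yield $\EE[G_2^s]\leq C\nu(1+\lambda)$. Together with $\EE|\log W_0|^s\leq\nu+\lambda$, this completes the proof.
\end{proof}

From now on the inputs may vanish. For the next two lemmas assume $\EE[W^p]<\infty$, and set
\[ K=\big(\EE[W^p]\big)^{1/(p-1)}\geq1,\qquad J=K+\Big(\frac{\log^-m}{\sigma}\Big)^{1/a},\qquad \mu=\EE[T]\geq1. \]
We regard $b$ as defined by the two full pilot sequences, even if Algorithm~\ref{alg:two} stops early. Given $b$, Step~2 is then reached with probability $b^{p-2}$.

\begin{lemma}\label{lem:pilot}
We have $\mu\leq CJ$, and $\EE[b^r]\leq2\mu^r$ for all $r\in[-1,1]$.
\end{lemma}

\begin{proof}
The partial sums in \eqref{eq:T} increase and the thresholds decrease, so
\[ \{T>k\}=\{X_1+\cdots+X_k<\exp(-\sigma k^a)\}. \]
If $k\geq\max\{2,(\sigma^{-1}\log^-m)^{1/a}\}$, the threshold is at most $m\leq km/2$. Lemma~\ref{lem:tail} then gives $\PP(T>k)\leq e^{-ck/K}$. Summation over $k$ shows that $\mu\leq CJ$.

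If $T>jk$, each of the first $j$ disjoint blocks of $k$ inputs has a sum below $\exp(-\sigma k^a)$. Hence $\PP(T>jk)\leq\PP(T>k)^j$, and
\[ \mu\leq k\sum_{j\geq0}\PP(T>jk)\leq\frac{k}{\PP(T\leq k)}. \]
It follows that $\PP(b\leq x)\leq\PP(T\leq x)^2\leq(x/\mu)^2$ for all $x>0$. Therefore
\[ \EE[1/b]=\int_0^\infty\frac{\PP(b\leq x)}{x^2}\,dx\leq\int_0^\infty\frac{\min\{1,(x/\mu)^2\}}{x^2}\,dx=\frac2\mu. \]
Since $\EE[b]=2\mu$, Jensen's inequality covers the remaining values of $r$.
\end{proof}

\begin{lemma}\label{lem:two}
Algorithm~\ref{alg:two} draws at most $CJ^{p-1}$ inputs on average, and
\[ \EE[\widehat L]=\log m,\qquad \EE|\widehat L|^s\leq C(\sigma+\log^+m)^sJ^{p-1}. \]
\end{lemma}

\begin{proof}
Write $\EE_b$ for the expectation in Step~2 given $b$, and put $\widetilde W=\widetilde X/m$ and $\bar\sigma=\sigma+\log^+m$.

The coefficient of $X_k$ in \eqref{eq:block} is determined by $X_1,\ldots,X_{k-1}$ and is at most $1/b$. The coefficients sum to one. Jensen's inequality under the law $W\,d\PP$ gives $\EE[W^s]\leq K^{s-1}$. So Lemma~\ref{lem:average} shows that
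\begin{equation}\label{eq:upper}
\EE_b[\widetilde W]=1,\qquad \EE_b[\widetilde W^s]\leq8\big(1+(K/b)^{s-1}\big).
\end{equation}
The first sum in \eqref{eq:block} is at least $(b+T)^{-2}\exp(-\sigma T^a)$. Thus $\widetilde X>0$ and $\log^-\widetilde W\leq C\bar\sigma(b+T)^a$. Because $as\leq1$, Jensen's inequality gives
\begin{equation}\label{eq:lowerlog}
\EE_b[(\log^-\widetilde W)^s]\leq C\bar\sigma^s(b^{as}+\mu^{as}).
\end{equation}
We also have $|\log m|\leq\bar\sigma J^a$. Lemma~\ref{lem:one}, with \eqref{eq:upper} and \eqref{eq:lowerlog}, now gives $\EE_b[L]=\log m$ and
\[ \EE_b|L|^s\leq C\bar\sigma^s\Big\{J^{as}+\big(1+(K/b)^{s-1}\big)(b^{as}+\mu^{as})\Big\}. \]

Let $r=(2-p)(s-1)$, so that $\EE|\widehat L|^s=\EE[b^r\,\EE_b|L|^s]$. By \eqref{eq:exponents}, every power of $b$ in the resulting bound has its exponent in $[-1,1]$. Lemma~\ref{lem:pilot} allows us to replace $b$ by $\mu$:
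\begin{align*}
\EE|\widehat L|^s&\leq C\bar\sigma^s\Big\{\mu^rJ^{as}+\big(1+(K/\mu)^{s-1}\big)\mu^{r+as}\Big\}\\
&\leq C\bar\sigma^s\big\{J^{p-1}+\mu^{p-1}+K^{s-1}\mu^{p-s}\big\}\leq C\bar\sigma^sJ^{p-1}.
\end{align*}
Here we used $r+as\leq p-1$, $s\leq p$, $K\leq J$ and $1\leq\mu\leq CJ$. In particular $\widehat L$ is integrable, and $\EE[\widehat L]=\EE[b^{p-2}b^{2-p}\,\EE_b[L]]=\log m$.

Given $b$, Step~1 draws $\sum_{i\leq b}i^{p-2}\leq b^{p-1}/(p-1)$ inputs on average. In Step~2, one copy of $\widetilde X$ needs $b+\mu$ inputs on average. Whether a copy is drawn depends only on $\tau$ and the earlier copies, so Wald's identity applies. By Lemma~\ref{lem:one} and \eqref{eq:upper}, the expected total is at most
\[ C\,\EE\Big[b^{p-2}(b+\mu)\big(1+(K/b)^{s-1}\big)\Big]\leq C\big(\mu^{p-1}+K^{s-1}\mu^{p-s}\big)\leq CJ^{p-1}, \]
since the exponents of $b$ again lie in $[-1,1]$.
\end{proof}

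We return to the expected information gain. In every model,
\[ \EE[e^{-P}]=\iint_{\pi(y|\theta)>0}\pi(y)\pi(\theta)\,dy\,d\theta\leq1, \]
and hence
\begin{equation}\label{eq:Pminus}
\PP(P^->x)\leq e^{-x}\qquad(x>0).
\end{equation}

\begin{theorem}\label{thm:main}
Let $1<p\leq2$ and $u>1$. Suppose that the likelihood is bounded by a known constant $\Lambda$, and put $D=\log(\Lambda/\pi(Y))\geq0$. Assume that
\begin{equation}\label{eq:class}
\EE[W^p]\leq v\quad\text{and}\quad\EE[D^u]\leq\sigma^u
\end{equation}
for some $v,\sigma\geq1$. Then the estimator \eqref{eq:Q} with $M=\lceil v^{1/(p-1)}\rceil$ has expected cost at most $Cv^{1/(p-1)}$ and satisfies
\[ \EE[Q]=U,\qquad\EE|Q|^s\leq C\sigma^s. \]
For every $0<\varepsilon\leq\sigma$, one can estimate $U$ with root-mean-square error at most $\varepsilon$ at expected cost at most
\[ C\,v^{1/(p-1)}\Big(\frac\sigma\varepsilon\Big)^{\kappa},\qquad \kappa=\frac{\max\{p,\,u/(u-1)\}}{p-1}. \]
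For $p=u=2$ this cost is $Cv\sigma^2\varepsilon^{-2}$, and it is attained by an average of independent copies of $Q$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:two} conditionally on $\omega$. Here $m=e^{-D}\leq1$, and the normalized input is an average $\overline W$ of $M$ normalized weights. Lemma~\ref{lem:average} gives $\EE[\overline W^p]\leq2+8M^{1-p}v\leq10$. Since $p-1\leq1$ and $(p-1)/a=u$,
\[ \EE[J^{p-1}]\leq\EE[\overline W^p]+\EE[(D/\sigma)^u]\leq11. \]
So the expected cost is at most $CM$. Moreover, $\EE|\widehat L|^s\leq C\sigma^s$ and $\EE[\widehat L\,|\,\omega]=-D$.

We have $Q=P-D-\widehat L$ and $0\leq D-P\leq D+P^-$. From $s\leq u$ and \eqref{eq:Pminus} we conclude that $\EE|Q|^s\leq C\sigma^s$ and $\EE[Q]=\EE[P]=U$.

By \eqref{eq:vbe}, an average $\overline Q$ of $n$ independent copies satisfies $\EE|\overline Q-U|^s\leq\Delta^s$ with $\Delta=C\sigma n^{-1/\kappa}$. If $s=2$, this bounds the mean square error. If $s<2$, take the median of three independent averages. Its error exceeds $x$ with probability at most $3(\Delta/x)^{2s}$, so its mean square error is at most
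\[ \Delta^2+\int_\Delta^\infty6x(\Delta/x)^{2s}\,dx=\Big(1+\frac3{s-1}\Big)\Delta^2. \]
In both cases $n=\lceil C(\sigma/\varepsilon)^\kappa\rceil$ suffices.
\end{proof}

\begin{remark}
The condition on $D$ does not involve the importance density, and it is very mild. Let $Y\in\RR^d$, and let $\psi(y)\propto(1+|y|)^{-d-1}$ be a probability density. Then $\EE[\psi(Y)/\pi(Y)]\leq1$, so $\log^+(\psi(Y)/\pi(Y))$ has an exponential tail. Hence $\EE[D^u]<\infty$ whenever $\EE[\log^u(1+|Y|)]<\infty$.

For Gaussian noise, $D-P$ is half a $\chi^2$ variable, so the condition is equivalent to $\EE|P|^u<\infty$. If in addition $\rho$ is the prior, then $\EE|P|^u=\EE[W|\log W|^u]$. In that case $\EE[W^2]<\infty$ alone gives the cost $O(\varepsilon^{-2})$.
\end{remark}

\begin{remark}
The values of $v$ and $\sigma$ enter the construction of $Q$ only to obtain the stated constant. If one runs it with $M=1$ and $\sigma=1$, the same proof gives unbiasedness, finite expected cost and a finite $s$-th moment whenever $\EE[W^p]$ and $\EE[D^u]$ are finite. For $p=u=2$ there is then nothing to tune, and the central limit theorem provides confidence intervals.
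\end{remark}

\subsection{Arbitrary likelihoods}
If no bound on the likelihood is available, its value at $\theta_0$ can take the place of $\Lambda$.

\begin{theorem}\label{thm:general}
Suppose that $\EE[W^2\log^2(1+W)]<\infty$ and $\EE[P^2]<\infty$. Then the estimator \eqref{eq:Q} with $p=u=2$, $M=\sigma=1$ and $\Lambda=\pi(Y\,|\,\theta_0)$ is unbiased for $U$ and has finite variance and finite expected cost. In particular, accuracy $\varepsilon$ is reached at expected cost $O(\varepsilon^{-2})$.
\end{theorem}

\begin{proof}
Now $m=e^{-P}$, $Q=-\widehat L$ and $J=\EE[W^2\,|\,\omega]+(P^+)^2$. Lemma~\ref{lem:two} shows that the expected cost is finite, that $\EE[Q\,|\,\omega]=P$, and that
\[ \EE[Q^2]\leq C\,\EE[(1+P^-)^2W^2]+C\,\EE[(P^+)^2]. \]
If $P^-\leq4\log(1+W)$, then $(1+P^-)^2W^2\leq(1+4\log(1+W))^2W^2$, which is integrable by assumption. Otherwise $W\leq e^{P^-/4}$, and $(1+P^-)^2W^2\leq(1+P^-)^2e^{P^-/2}$, which is integrable by \eqref{eq:Pminus}.
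\end{proof}

\begin{remark}
Theorem~\ref{thm:general} applies whenever the $O(\varepsilon^{-2})$ result of \cite{GHI20} does. Indeed, any moment of $W$ of order above two implies the first assumption. Under \eqref{eq:old} the difference $Z_0-P$ is square integrable, so $\VV[Z_0]<\infty$ is equivalent to the second. When $\rho$ is the prior, the second assumption follows from the first.
\end{remark}

\section{Optimality}\label{sec:lower}
We shall use the following observation twice. If the posterior has no atoms, any law $F$ on $(0,\infty)$ with mean one is the conditional law of $W$ for some importance density. To see this, use a quantile transform to find a function $w(\theta)$ whose law under the posterior is $x\,F(dx)$. Then $\rho(\theta\,|\,\omega)=\pi(\theta\,|\,Y)/w(\theta)$ is a probability density, and $W=w(\theta)$ has law $F$ under it.

\subsection{A matching lower bound}
A \emph{weight-based algorithm} has two kinds of calls, each of unit cost. It may draw a new outer sample and read $\pi(Y\,|\,\theta_0)$, or it may select any earlier outer sample and read a new weight $X$ for it. It may be randomized and fully adaptive, but it has no other access to the model or the importance density. Nested Monte Carlo, the MLMC estimator of \cite{GHI20} and our estimator are all of this type.

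Let $\mathcal C$ be the class of pairs, consisting of a model \eqref{eq:model} with scalar standard Gaussian noise and an importance density, that satisfy \eqref{eq:class} with $\Lambda=\varphi(0)$. Here $\varphi$ is the standard Gaussian density.

\begin{theorem}\label{thm:lower}
Let $1<p\leq2$ and $u>1$. There is a constant $\sigma_0$, depending only on $u$, such that the following holds for $v\geq2$, $\sigma\geq\sigma_0$ and $0<\varepsilon\leq\sigma/300$. Every weight-based algorithm with root-mean-square error at most $\varepsilon$ throughout $\mathcal C$ has expected cost at least
\[ c\,v^{1/(p-1)}(\sigma/\varepsilon)^\kappa \]
on some member of $\mathcal C$.
\end{theorem}

We hide the difference between two models in rare large weights, as in the usual two-point argument for heavy-tailed means \cite{DLLO16}.

\begin{proof}
Let $0<f\leq1/2$ and $0<\delta\leq\min\{f/2,1/12\}$, to be chosen at the end. Put
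\[ N=\big\lfloor\exp(\sigma f^{-1/u}/2)\big\rfloor,\qquad B=\Big(\frac{v}{24\delta}\Big)^{1/(p-1)}\geq1. \]
For $\sigma\geq4$ we have $\sigma f^{-1/u}/4\leq\log N\leq\sigma f^{-1/u}/2$.

\emph{Two models.} The prior is uniform on $[0,1)$. For $j\in\{0,1\}$ let $f_j=f-j\delta$. Partition $[0,1)$ into the cell $[0,1-f_j)$ and $N$ intervals of length $f_j/N$. Let $g_j$ take the values $0,R,\ldots,NR$ on these cells, where $R$ will be large. We generate both models from the same $(\theta_0,\zeta)$. The likelihood value is then $\varphi(\zeta)$ in both.

Let $l_j$ be the length of the cell containing $\theta_0$ in model $j$, and let $m_j$ be the evidence at the data generated in that model. Then
\begin{equation}\label{eq:evidence}
l_j\varphi(\zeta)\leq m_j\leq\varphi(0),\qquad m_j\leq(l_j+e^{-R^2/4})\varphi(\zeta)\quad\text{if }|\zeta|\leq R/4 .
\end{equation}
In particular $D\leq\log(1/l_j)+\zeta^2/2$. Since $x\log^u(1/x)$ is bounded on $(0,1]$, Minkowski's inequality gives
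\[ (\EE[D^u])^{1/u}\leq f^{1/u}\log N+C_u\leq\sigma \]
for $\sigma\geq\sigma_0:=\max\{4,2C_u\}$, where $C_u$ depends only on $u$.

By \eqref{eq:evidence} and dominated convergence, the expected information gain $U_j$ tends, as $R\to\infty$, to
\[ \EE[\log(1/l_j)]=f_j\log N-f_j\log f_j-(1-f_j)\log(1-f_j). \]
The binary entropy is strictly increasing on $[0,1/2]$. Hence, for large $R$,
\begin{equation}\label{eq:gap}
U_0-U_1\geq\delta\log N\geq\delta\sigma f^{-1/u}/4.
\end{equation}

\emph{Importance densities.} Let $I$ be the indicator of $\{\theta_0\geq1-f\}$. Put $x=1-f$ if $I=0$, and $x=(f-\delta)/N$ if $I=1$. Then $x\leq\min\{l_0,l_1\}$, and
\[ \EE[1-x/l_j\,|\,I=i]\leq\delta/\PP(I=i)\qquad(i,j\in\{0,1\}). \]
Indeed, on $\{I=0\}$ we have $l_0=x$ and $l_1=x+\delta$. On $\{I=1\}$ we have $1-x/l_0=\delta/f$, while $l_1=x$ outside an interval of length $\delta$.

Define $d_j=1-x\varphi(\zeta)/m_j\in[0,1)$. By \eqref{eq:evidence}, we can fix $R$ so large that \eqref{eq:gap} holds and
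\begin{equation}\label{eq:deficit}
\EE[d_j]\leq3\delta,\qquad \EE[d_j\,|\,I,\zeta]\leq\frac{2\delta}f\ \text{ on }\{|\zeta|\leq R/4\},\qquad \PP(|\zeta|>R/4)\leq\frac{\delta}{fB}.
\end{equation}
In model $j$ choose the importance density so that, given $\omega$,
\[ W=\begin{cases}1-d_j+B&\text{with probability }d_j/B,\\ 1-d_j&\text{otherwise.}\end{cases} \]
We call the first outcome \emph{exceptional}. The conditional mean of $W$ is one, and
\[ \EE[W^p]\leq1+(2B)^p\,\EE[d_j]/B\leq1+12\delta B^{p-1}\leq v. \]
So both pairs belong to $\mathcal C$. A weight that is not exceptional equals $X=x\varphi(\zeta)$ in both models.

\emph{Coupling.} Let $n$ be the expected cost of the algorithm in model $0$; we may assume that it is finite. Run the algorithm in both models with the same internal randomness and the same pairs $(\theta_0,\zeta)$. Consider also a reference run in which every requested weight is $x\varphi(\zeta)$.

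The calls of the reference run are determined by the internal randomness and the pairs $(I,\zeta)$. Condition on these and apply \eqref{eq:deficit}. A union bound shows that the probability that one of its first $4n$ calls has an exceptional answer in either model is at most
\[ 4n\Big(\frac{\delta}{fB}+2\cdot\frac{2\delta}{fB}\Big)=\frac{20n\delta}{fB}. \]
If there is no such answer, all three runs agree during these calls. By Markov's inequality, the run in model $0$ ends within $4n$ calls with probability at least $3/4$.

Thus, if $n\leq fB/(80\delta)$, the two outputs coincide with probability at least $1/2$. The two mean square errors then add up to at least $(U_0-U_1)^2/4$. Suppose that
\begin{equation}\label{eq:choice}
\delta f^{-1/u}=12\varepsilon/\sigma.
\end{equation}
By \eqref{eq:gap} this sum is at least $9\varepsilon^2/4>2\varepsilon^2$, which is impossible. So \eqref{eq:choice} implies
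\[ n>\frac{fB}{80\delta}=c\,v^{1/(p-1)}f\,\delta^{-p/(p-1)}. \]

It remains to solve \eqref{eq:choice}, once with $f=1/2$ and once with $f=2\delta$. Both solutions are admissible because $\varepsilon\leq\sigma/300$. They give the exponents $p/(p-1)$ and $u/((u-1)(p-1))$ of $\sigma/\varepsilon$, respectively. The larger of the two is $\kappa$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:lower} determine the complexity of $\mathcal C$ up to a factor depending only on $p$ and $u$. In particular, neither of the two second moments that give the cost $O(\varepsilon^{-2})$ can be replaced by a moment of lower order. The lower bound is a worst case over models and importance densities. It does not apply to methods that exploit smoothness of $g$ or the structure of a particular importance density.
\end{remark}

\subsection{Comparison with the antithetic estimator}
Theorem~\ref{thm:main} cannot be obtained from a better analysis of the corrections $Z_\ell$, even if the weights are bounded away from zero. Take a linear Gaussian model. Choose the importance density so that $W$ is independent of $\omega$, $W\geq1/2$, and $\PP(W>x)$ is of exact order $x^{-2}(\log x)^{-2}$ for large $x$. Then $\EE[W^2]<\infty$, so Theorem~\ref{thm:main} gives the cost $O(\varepsilon^{-2})$.

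Fix $M_0$ and let $n=M_\ell/2$. With probability of order $n\PP(W>4n)$, some normalized weight in the first half exceeds $4n$, and then the average of that half exceeds $4$. Independently, the average of the second half is at most $2$ with probability at least $1/2$. When both events occur, $Z_\ell\leq\log(2\sqrt2/3)<0$. On the other hand $\EE[Z_\ell]\to0$, as in the proof of Lemma~\ref{lem:one}. Hence $M_\ell\VV[Z_\ell]$ is at least a constant multiple of $\ell^{-2}$ for large $\ell$.

By the Cauchy--Schwarz inequality, an MLMC estimator with finest level $\ell_{\max}$ and variance at most $\varepsilon^2$ costs at least
\[ \varepsilon^{-2}\Big(\sum_{\ell\leq\ell_{\max}}\sqrt{M_\ell\VV[Z_\ell]}\Big)^2. \]
Its bias is positive for every $\ell_{\max}$ by Jensen's inequality, so $\ell_{\max}\to\infty$ as $\varepsilon\to0$. The sum diverges, and the cost is not $O(\varepsilon^{-2})$.

\section{Conclusion}\label{sec:conclusion}
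Small importance weights are not an obstacle to estimating the expected information gain. For bounded likelihoods, the worst-case cost of weight-based estimation under \eqref{eq:class} is of exact order $v^{1/(p-1)}(\sigma/\varepsilon)^\kappa$, and two finite variances suffice for an unbiased estimator with cost $O(\varepsilon^{-2})$.

Several questions remain.
\begin{itemize}
\item We have not determined whether the factor $\log^2(1+W)$ in Theorem~\ref{thm:general} is necessary for unbounded likelihoods.
\item Our results concern expected cost and are purely theoretical. We have not optimized the constants or compared the estimators numerically.
\item It would be useful to extend the construction to discretized forward models and to gradients with respect to the design, the settings of \cite{BDET20} and \cite{GHKF22}.
\end{itemize}

\end{document}
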